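# Growing Tree-Structured Vector Quantizers with Nearly Minimum Path-Length Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured vector quantizer encodes a vector by a sequence of hyperplane tests. We consider the problem of choosing, among all such trees of average path length at most $C$, one of least mean squared error on a given finite source. For $0<\epsilon\le1$, we give a randomized polynomial-time algorithm that finds a tree of average path length $O(C/\epsilon+1)$ whose error is at most $1+\epsilon$ times the optimum. The constants do not depend on the source or on its dimension. The guarantee holds even against Shannon's distortion-rate function at rate $C$, which bounds the error of every quantizer, structured or not.

For $\epsilon\ge2$ we reduce the path length to $(1+O(\log^4\epsilon/\epsilon))\,C+O(\epsilon^8)$. We also show that, for every $\epsilon>0$ and all large $C$, some sources require path length $(1+\Omega(1/\epsilon))\,C$ to come within a factor $1+\epsilon$ of the distortion-rate function. Against this benchmark, the relative excess in path length is therefore $\Theta(1/\epsilon)$ for $\epsilon\le1$, and is $1/\epsilon$ up to polylogarithmic factors for large $\epsilon$.

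## 1 Introduction

Let $X$ be a random vector that takes $n$ values in $\mathbb R^d$, such as a random member of a training set. We study the following program:

$$
\begin{aligned}
\text{minimize}\quad &\mathcal D(T)=\mathbf E\,\|X-T(X)\|^2 &&(1)\\
\text{subject to}\quad &\mathcal C(T)\le C. &&(2)
\end{aligned}
$$

Here $T$ ranges over all binary trees with a halfspace test at each internal node and a reproduction vector at each leaf. The vector at the leaf reached by $x$ is $T(x)$. The *cost* $\mathcal C(T)$ is the expected number of tests applied to $X$. It measures both the bits transmitted and the inner products computed by the encoder.

Lin and Vitter [LiV] identify this as the central problem of tree-structured vector quantization. They treat the version in which $T$ must be a pruned subtree of a given tree, and obtain distortion within $1+\epsilon$ of the best pruning at cost $(1+1/\epsilon)C$. The best pruning of a poor initial tree can be arbitrarily worse than the optimum of (1)–(2). In this paper we dispense with the given tree.

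Our relaxation of (1)–(2) is the distortion-rate function

$$\widehat D(C)=\min\{\mathbf E\|X-Y\|^2 : I(X;Y)\le C\},\tag{3}$$

where $Y$ ranges over random vectors jointly distributed with $X$. The entropy of the leaf reached by $X$ is at most the average path length, so every feasible tree has $\mathcal D(T)\ge\widehat D(C)$. The same bound applies to every codebook of $2^C$ vectors, however it is searched.

Tree-structured quantizers go back to [BGG]; see [GrN] for a survey. They are usually grown greedily [RiG] and then pruned [CLG]. Optimal pruning is $\mathcal{NP}$-hard [LSC]. Termination and continuity of greedy growing are studied in [NoO]. Dasgupta and Freund [DaF] split along random directions and bound the decay of distortion by the intrinsic dimension of the data; see also [CDR, MMW]. These bounds do not compare the tree with the best quantizer for the same source. Ziv's dithered quantizer [Ziv] admits such a comparison, but loses a constant number of bits in every coordinate. Explainable clustering [DFM] compares axis-parallel trees having $k$ leaves with optimal codebooks, and such trees may need depth $k-1$ [DGK].

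Closest in spirit is approximate nearest neighbor search by random projections [Kle, KOR], which handles a given codebook of $k$ vectors with about $\epsilon^{-2}\log k$ projections. It presupposes a good codebook, and the optimal codebook is hard to approximate [ACK]. It also does not address variable rates. We know of no earlier algorithm for (1)–(2) with a guarantee independent of the dimension.

Our main results determine how far (2) must be violated in order to reach distortion $(1+\epsilon)\widehat D(C)$:

| Range | Cost achieved in polynomial time | Cost needed for some sources ($C$ large) |
|---|---|---|
| $0<\epsilon\le1$ | $O(C/\epsilon+1)$ | $\Omega(C/\epsilon)$ |
| $\epsilon\ge2$ | $(1+O(\log^4\epsilon/\epsilon))\,C+O(\epsilon^8)$ | $(1+\Omega(1/\epsilon))\,C$ |

The trade-off that Lin and Vitter obtained for pruning thus has the same form as the trade-off between hyperplane trees and Shannon's bound. Both of our algorithms have three phases:

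**Phase 1** [Grow.] Grow several independent trees from random slabs and random cuts, whose scale is adapted to the current cell.

**Phase 2** [Prune.] Compute the best convex combination of their pruned subtrees.

**Phase 3** [Round.] Replace this combination by a single tree, at the price of four more tests on average.

The algorithms never solve (3). Its optimal solution $Y$ appears only in the analysis, which charges each test to the information that it reveals about $Y$.

Section 2 gives the definitions and carries out Phases 2 and 3. Sections 3 and 4 treat small and large $\epsilon$, respectively. Section 5 proves the lower bound, and Section 6 lists some questions that remain.

## 2 Trees and Their Mixtures

### 2.1 Definitions

Logarithms are to base 2 and information is measured in bits. We use standard facts of information theory freely [CoT]. In running times, real arithmetic and sampling from a normal distribution have unit cost.

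The *cell* of a node is the set of source points that reach it. We write $P(K)$ for the probability of a cell $K$. Neither cost nor distortion increases if we delete the tests that do not split their cells and use centroids as reproduction vectors. We always do this after growing a tree, so that it has at most $n$ leaves and cost at most $n$.

Our trees grow in *rounds*. A round at a cell $K$ draws fresh random variables $\omega$ and applies a bounded number of tests, with outcome $Z$. Given $Y$, let

$$I_K=I(Y;Z\mid\omega,\ X\in K).$$

The randomness of the tree is independent of $(X,Y)$. The chain rule and the data processing inequality therefore give

$$\mathbf E\sum_{\text{rounds}}P(K)\,I_K\le I(X;Y).\tag{4}$$

**Definition 1** A *random slab* with center $c$ and scale $s$ is the set $\{x:|\langle g,x-c\rangle|\le s\rho\}$. Here $g$ is a standard Gaussian vector, and $\rho$ is independent of $g$ with $\Pr[\rho\ge t]=e^{-t^2/2}$ for $t\ge0$.

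Membership in a slab takes two tests. For $s>0$, a point $x$ lies in the slab with probability

$$\mathbf E\,e^{-\langle g,x-c\rangle^2/2s^2}=\bigl(1+\|x-c\|^2/s^2\bigr)^{-1/2}.\tag{5}$$

### 2.2 Rounding

Time sharing between trees can be simulated by one tree.

**Lemma 1** *Given trees $T_1,\dots,T_m$ and a probability vector $\theta$, we can find in polynomial time a tree of distortion at most $\sum_i\theta_i\mathcal D(T_i)$ and cost at most $\sum_i\theta_i\mathcal C(T_i)+4$.*

*Proof:* We prove the statement for the contributions of any set $W$ of source points, with $4P(W)$ in place of 4, by induction on $|W|$. The empty set is trivial.

Order $W$ along a direction in which its points have distinct projections. Two tests divide $W$ into a weighted median point and two sets $W_1,W_2$, each of probability at most $P(W)/2$. The median point gets its own leaf and has no error.

Consider the linear program that chooses probability vectors $\theta^1$ for $W_1$ and $\theta^2$ for $W_2$. It minimizes total cost, subject to total distortion at most that of $(\theta,\theta)$. There are three constraints besides nonnegativity, so a basic optimal solution has at most three nonzero entries. Hence one of the two sets uses a single tree $T_i$, which we attach there. We apply the induction hypothesis to the other set. The added cost is at most $2P(W)+4P(W)/2$. □

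**Lemma 2** *Suppose that we can sample, in expected polynomial time, a tree that has a random pruned subtree $S$ with $\mathbf E\,\mathcal C(S)\le C_0$ and $\mathbf E\,\mathcal D(S)\le D_0$. Given $C_0$ and $0<\alpha\le1$, we can find a tree of cost at most $C_0+5$ whose distortion is at most $(1+\alpha)D_0$ with probability at least $3/4$. The expected time is polynomial in the input size and $1/\alpha$. Neither $S$ nor $D_0$ need be known.*

*Proof:* Sample a batch of $O(n^2\log(2/\alpha))$ trees and consider the averages over their subtrees $S$. By Hoeffding's inequality, the average cost exceeds $C_0+1$ with probability at most $\alpha/4$. By Markov's inequality, the average distortion is at most $(1+\alpha)D_0$ with probability at least $\alpha/2$. Among $O(1/\alpha)$ batches, one therefore satisfies both bounds with probability at least $3/4$.

For every sampled tree, compute the pruned subtrees at the vertices of the lower convex hull of its cost-distortion pairs. The algorithm of [CLG] does this in polynomial time. Among the convex combinations of all these subtrees that have cost at most $C_0+1$, take one of least distortion, and apply Lemma 1. □

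## 3 Approximate Tree Growing

This section establishes the following two theorems. The tree is described in Section 3.1, and the proofs are completed in Section 3.3.

**Theorem 1** *From any finite source we can grow, in expected polynomial time, a random tree with the following property. For every $C\ge0$ and $0<\epsilon\le1$, it has a random pruned subtree $S$ such that*

$$\mathbf E\,\mathcal D(S)\le(1+\epsilon)\widehat D(C),\qquad \mathbf E\,\mathcal C(S)\le10^5\,C/\epsilon+20.$$

**Theorem 2** *There is a randomized algorithm that, given a finite source, $C\ge0$, and $0<\epsilon\le1$, outputs a tree of cost at most $3\cdot10^5\,C/\epsilon+25$. With probability at least $3/4$, its distortion is at most $(1+\epsilon)\widehat D(C)$. The expected time is polynomial in the input size and $1/\epsilon$.*

We have not tried to optimize the constants.

### 3.1 The Growing Rule

A round at a cell $K$ proceeds as follows. All probabilities are conditional on $X\in K$.

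1. Among the closed balls that are centered at a point of $K$ and have probability at least $1/2$, find a smallest one. Let $c$ be its center and $s$ its radius.
2. Draw a standard Gaussian vector $g$ and a standard Gaussian number $g_0$. Test the sign $\sigma\in\{-1,1\}$ of $\langle g,x-c\rangle+sg_0$.
3. Draw two random slabs with center $c$ and scale $s$. Test the indicators $A_1,A_2$ of membership in them.

A round uses five tests, and we call its outcome *trapped* if $A_1=A_2=1$. We apply the rule to every resulting cell that has more than one point.

If $s=0$, then almost surely $c$ is the only trapped point. If $s>0$, then $c$ is trapped, while by (5) a point at distance $s$ from $c$ escapes with probability $1/2$. Each round thus splits its cell with probability at least $1/2$. The whole tree has at most $2n$ rounds in expectation.

### 3.2 Filtering

We show that if a round reveals little about $Y$, then a single vector serves all trapped points almost as well as $Y$ does. Bounding an improvement by the information gained, through Pinsker's inequality, is an idea familiar from [RuV]. The estimate of a vector from a random sign is the one used in one-bit compressed sensing [PlV].

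Fix a cell $K$ with $s>0$, and condition throughout on $X\in K$. By (5), a point $x$ is trapped with probability

$$w(x)=\frac{s^2}{s^2+\|x-c\|^2}.$$

Define

$$\bar w=\mathbf E\,w(X),\qquad m=\mathbf E[w(X)X]/\bar w,\qquad V=\mathbf E\bigl[w(X)\|X-m\|^2\bigr].$$

**Lemma 3** *We have $\bar w\ge1/4$, $\|m-c\|\le2s$, and $V\ge s^2/58$. Moreover, $w(x)\|x-m\|^2\le5s^2$ for all $x$.*

*Proof:* The first bound holds because $w\ge1/2$ on the chosen ball. The second follows from $w(x)\|x-c\|\le s/2$. The last follows from $(r+2s)^2\le5(r^2+s^2)$ with $r=\|x-c\|$.

The open ball of radius $s/2$ about $m$ has probability less than $1/2$. Otherwise any point of $K$ inside it would give a smaller ball in Step 1. A point $x$ outside this open ball satisfies $s\le2\|x-m\|$ and $\|x-c\|\le5\|x-m\|$. Hence $w(x)\|x-m\|^2\ge s^2/29$, which gives the bound on $V$. □

**Lemma 4** *For every $Y$, we have $\mathbf E\bigl[w(X)\|X-Y\|^2\bigr]\ge(1-10^4I_K)\,V$.*

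*Proof:* Given $\omega$, the vector

$$\psi=s\sqrt{\pi/2}\;A_1\,\sigma g-A_1A_2\,(m-c)$$

is a function of the outcome $Z$. For a fixed point $x$, rotational invariance of $(g,g_0)$ gives

$$\mathbf E_\omega[\sigma g]=\sqrt{2/\pi}\;\frac{x-c}{\sqrt{s^2+\|x-c\|^2}}.$$

Together with (5), this yields $\mathbf E_\omega\psi=w(x)(x-m)$. In particular, the mean of $\psi$ over $\omega$ and $X$ is zero.

For a value $y$ of $Y$, put

$$a_y=\mathbf E[w(X)(X-m)\mid Y=y],\qquad w_y=\mathbf E[w(X)\mid Y=y].$$

Let $t_y(\omega)$ be the total variation distance between the law of $Z$ given $\omega$ and $Y=y$, and the law of $Z$ given $\omega$ alone. Put $\tau_y^2=\mathbf E_\omega t_y^2$. Pinsker's inequality gives $\mathbf E\,\tau_Y^2\le I_K/2$.

Let $v$ be a unit vector. As $Z$ varies, $\langle\psi,v\rangle$ stays in an interval of length $s\sqrt{2\pi}\,|\langle g,v\rangle|+2s$. Comparing its means under the two laws and applying Cauchy–Schwarz, we get

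$$\langle a_y,v\rangle\le\mathbf E_\omega\Bigl[\bigl(s\sqrt{2\pi}\,|\langle g,v\rangle|+2s\bigr)\,t_y(\omega)\Bigr]\le5s\tau_y.$$

Thus $\|a_y\|\le5s\tau_y$. The same comparison for $A_1A_2$ gives $|w_y-\bar w|\le\tau_y$.

Now consider the advantage of $y$ over $m$:

$$G_y=\mathbf E\bigl[w(X)\bigl(\|X-m\|^2-\|X-y\|^2\bigr)\bigm| Y=y\bigr]=2\langle a_y,y-m\rangle-w_y\|y-m\|^2.$$

If $w_y\ge1/8$, then $G_y\le\|a_y\|^2/w_y\le200s^2\tau_y^2$. Otherwise $\tau_y\ge1/8$, and Lemma 3 gives $G_y\le5s^2\le320s^2\tau_y^2$. Averaging over $y$, we obtain

$$V-\mathbf E\bigl[w(X)\|X-Y\|^2\bigr]\le160\,s^2I_K\le10^4\,VI_K.\qquad\square$$

### 3.3 Bounding the Distortion and the Cost

We now prove Theorem 1. Let $Y$ attain (3). For the analysis, let rounds continue at one-point cells. Omitting them lowers the cost and leaves their error zero.

Call a round *informative* if $I_K>\epsilon/(2\cdot10^4)$. Define $S$ by turning the trapped outcomes of every uninformative round into leaves. Their reproduction vector is $m$, or $c$ when $s=0$.

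By (4), the expected number of informative rounds on the path of $X$ is at most $2\cdot10^4\,C/\epsilon$. Whether a round is informative is decided before its randomness is drawn. Each uninformative round therefore ends the search with conditional probability at least $1/4$, and the expected number of such rounds is at most 4. At five tests per round, we get $\mathbf E\,\mathcal C(S)\le10^5C/\epsilon+20$.

The leaves created by an uninformative round at $K$ contribute $P(K)V$ to the expected distortion, or nothing if $s=0$. Since $(1-\epsilon/2)^{-1}\le1+\epsilon$, Lemma 4 bounds this contribution by

$$(1+\epsilon)\,\mathbf E\bigl[\|X-Y\|^2\,\mathbf 1\{\text{the search ends in this round}\}\bigr].$$

Almost surely the search ends in exactly one round. Summing over rounds gives $\mathbf E\,\mathcal D(S)\le(1+\epsilon)\mathbf E\|X-Y\|^2$, which proves Theorem 1.

Theorem 2 follows by applying Theorem 1 with $\epsilon/3$ and Lemma 2 with $\alpha=\epsilon/3$.

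### 3.4 Codebooks and Medians

**Corollary 1** *For $k\ge2$ and $0<\epsilon\le1$, we can find in randomized polynomial time a tree of cost $O(\epsilon^{-1}\log k)$ whose distortion is at most $1+\epsilon$ times each of the following:*

1. *the distortion of any quantizer of output entropy at most $\log k$, and in particular the optimal $k$-means value;*
2. *the value of the fractional $k$-median program of [LiV], with costs equal to squared Euclidean distances weighted by the source probabilities.*

*Proof:* By Theorem 2, it suffices to show that each quantity is at least $\widehat D(\log k)$. This is immediate for the first. For the second, let $x_{ij}\le y_j$ and $\sum_jy_j\le k$ be a fractional solution. Let $Y$ be median $j$ with probability $x_{ij}$ when $X$ is point $i$. Then $I(X;Y)\le\mathbf E\log\bigl(x_{ij}/(y_j/k)\bigr)\le\log k$. □

## 4 Small Violations

To bring the cost close to $C$, almost every test must reveal almost one full bit about $Y$. We achieve this with median cuts, and we stop the search before the cells become too small for such cuts to be efficient.

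**Theorem 3** *There is a randomized algorithm that, given a finite source, $C\ge0$, and $\epsilon\ge2$, outputs in expected polynomial time a tree of cost at most*

$$\Bigl(1+O\Bigl(\frac{\log^4\epsilon}{\epsilon}\Bigr)\Bigr)C+O(\epsilon^8).$$

*With probability at least $3/4$, its distortion is at most $(1+\epsilon)\widehat D(C)$. The implied constants are absolute.*

The tree is described in Section 4.1 and analyzed in Sections 4.2–4.4.

### 4.1 Growing in Stages

Fix an integer $\ell\ge10$ and a number $D>0$ with $D\ge\widehat D(C)$. Both are chosen in Section 4.4. Let $Y$ attain (3), and set

$$\delta=2^{-\ell},\qquad R=C+\ell\delta^{-8},\qquad \Lambda=\frac{\ell^3D}{\delta R},\qquad q_j=2^j\delta,\qquad \lambda_j=\frac{\Lambda}{q_j}\quad(0\le j<\ell).$$

Note that $\delta\ell<1/100$ and $q_j\le1/2$.

A search passes through stages $0,1,\dots,\ell-1$. Its $t$-th round within stage $j$ uses the scale $s=\sqrt{\lambda_jt}$. Call the current cell *dense* if a closed ball of radius $s$, centered at some point $c$ of the cell, has conditional probability greater than $\delta^4$.

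1. [Trap.] At a dense cell, draw $8\ell$ random slabs with center $c$ and scale $s$. Test them in turn, ending the round at the first failure. Points in all the slabs finish the stage, with provisional reproduction vector $c$. The other points go on to their next round.
2. [Cut.] At any other cell, draw a standard Gaussian vector $g$. Test a hyperplane normal to $g$ that leaves conditional probability at least $1/2-\delta^4$ on each side. Both sides go on to their next round.

The hyperplane in a cut exists almost surely, because no point of the cell has conditional probability above $\delta^4$. Every round splits its cell or finishes the stage for that cell. Hence each stage has at most $2n$ rounds in the whole tree.

Let $n_j$ be the number of rounds that $X$ spends in stage $j$, and let $M_j=\mathbf E\,n_j$.

**Lemma 5** *In each stage, $X$ meets at most $\delta^{-8}$ traps in expectation. Stopping after stage $j$ gives expected distortion at most $7\lambda_jM_j$.*

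*Proof:* By (5), a point at distance $r$ from $c$ passes all slabs with probability $w=(1+r^2/s^2)^{-4\ell}$. This is at least $\delta^4$ when $r\le s$. Thus $\mathbf Ew\ge\delta^8$ in a dense cell, which proves the first claim.

If $r^2>3s^2$, then $wr^2\le s^2\,4^{1-4\ell}=4s^2\delta^8$. It follows that

$$\mathbf E[wr^2]\le3s^2\,\mathbf Ew+4s^2\delta^8\le7s^2\,\mathbf Ew.$$

Now sum over the traps of stage $j$, noting that $s^2=\lambda_jn_j$ in the round that finishes the stage. □

### 4.2 The Information in a Cut

The threshold of a cut depends on $g$, so we need a bound that holds for all thresholds at once. We obtain it by Esseen's Fourier method [Ess].

**Lemma 6** *A cut of scale $s$ at a cell $K$ satisfies*

$$I_K\ge1-7\delta\ell-4\ell^{3/2}\,r/s,\qquad\text{where } r=\mathbf E\bigl[\|X-Y\|\bigm| X\in K\bigr].$$

*Proof:* Condition on $X\in K$. Let $p$ be the probability that the hyperplane $\langle g,x\rangle=\tau$ separates $X$ from $Y$. Put

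$$L=\sqrt{2\ln(1/\delta)},\qquad W=\min\{s,\ L\|X-Y\|+\delta s\}.$$

Separation implies at least one of three events:

* $|\langle g,X-Y\rangle|>L\|X-Y\|$, which has probability at most $\delta$;
* $W=s$, which has probability at most $\mathbf EW/s$;
* $|\langle g,X\rangle-\tau|\le W$.

For the third event, let $A(\xi)=We^{-W^2\xi^2/2}$ and use

$$\mathbf 1\{|u|\le W\}\le\sqrt e\;e^{-u^2/2W^2}=\sqrt{\frac e{2\pi}}\int A(\xi)\,e^{i\xi u}\,d\xi.$$

For fixed $g$ and any $\tau$, the event has probability at most $\sqrt{e/2\pi}\int|\Phi_g(\xi)|\,d\xi$, where

$$\Phi_g(\xi)=\mathbf E_{X,Y}\bigl[A(\xi)\,e^{i\xi\langle g,X\rangle}\bigr].$$

Let primes denote an independent copy of $(X,Y)$. Since $K$ is not dense, $\Pr[\|X-X'\|\le s]\le\delta^4$. Also $A(\xi)\le se^{-\delta^2s^2\xi^2/2}$. Therefore

$$\mathbf E_g|\Phi_g(\xi)|^2=\mathbf E\bigl[A(\xi)A'(\xi)\,e^{-\xi^2\|X-X'\|^2/2}\bigr]\le(\mathbf EW)^2e^{-\xi^2s^2/2}+\delta^4s^2e^{-\delta^2s^2\xi^2}.$$

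Taking square roots and integrating bounds the probability of the third event by $\sqrt e\,(\sqrt2\,\mathbf EW/s+\delta)$. Since $\mathbf EW\le Lr+\delta s$, the three bounds add up to

$$p\le4\sqrt\ell\;r/s+6\delta.$$

Given $g$, the side on which $Y$ lies predicts $Z$ with error probability $p$. Hence

$$H(Z\mid Y,g)\le p\log\frac1\delta+\log\frac1{1-\delta}\le p\ell+2\delta.$$

The cut is balanced, so $H(Z\mid g)\ge1-2\delta^4$. The lemma follows by subtraction. □

### 4.3 Bounding the Cost

Sum Lemma 6 over the cuts of stage $j$. By Cauchy–Schwarz, the terms $r/s$ contribute at most

$$\mathbf E\Bigl[\|X-Y\|\sum_{t\le n_j}(\lambda_jt)^{-1/2}\Bigr]\le2\sqrt{DM_j/\lambda_j}.$$

The inequality of arithmetic and geometric means gives

$$8\ell^{3/2}\sqrt{DM_j/\lambda_j}\le q_jM_j+\frac{16\ell^3D}{q_j\lambda_j}=q_jM_j+16\delta R.$$

By Lemma 5, stage $j$ makes at least $M_j-\delta^{-8}$ cuts in expectation. Inequality (4) now yields

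$$\sum_j(1-q_j-7\delta\ell)\,M_j\le C+\ell\delta^{-8}+16\delta\ell R=(1+16\delta\ell)R.\tag{6}$$

Every coefficient on the left is at least $0.43$, so $\sum_jM_j\le3R$.

We offset the loss $q_jM_j$ by skipping stage $j$ with probability $q_j$. Draw $J\in\{0,\dots,\ell-1\}$ independently, with $\Pr[J<j]=q_j$ for $1\le j<\ell$. Let $S$ be the tree pruned after stage $J$. Then $\Pr[J\ge j]\le1-q_j+\delta$ for all $j$. A cut uses one test and a trap uses at most $16\ell$. By (6),

$$\mathbf E\,\mathcal C(S)\le\sum_j(1-q_j+\delta)M_j+16\ell^2\delta^{-8}\le(1+40\delta\ell)\,C+18\ell^2\delta^{-8}.\tag{7}$$

### 4.4 Bounding the Distortion

We have $\Pr[J=j]\le2q_j$ for every $j$. Lemma 5 gives

$$\mathbf E\,\mathcal D(S)\le14\sum_jq_j\lambda_jM_j\le42\Lambda R=42\,\ell^32^\ell D.\tag{8}$$

To prove Theorem 3, let $\ell$ be the largest integer with $42\ell^32^\ell\le\epsilon/4$. If $\ell<10$, then $\epsilon$ is bounded by an absolute constant, and Theorem 2 with parameter 1 suffices. Otherwise $\delta\ell=O(\log^4\epsilon/\epsilon)$ and $\ell^2\delta^{-8}\le\epsilon^8$. By (7), (8), and Lemma 2 with $\alpha=1$, we obtain a tree of the required cost. With probability at least $3/4$, its distortion is at most $\epsilon D/2$.

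It remains to choose $D$. We may assume $n\ge2$. Let $\Delta$ be half the product of the least point probability and the least squared distance between two source points. A tree that uses centroids has distortion either zero or at least $\Delta$.

Start with $D=\mathbf E\|X-\mathbf EX\|^2$ and halve $D$ until it falls below $\Delta/\epsilon$. Run the algorithm for each of these polynomially many values, and keep the tree of least distortion. Every run obeys the cost bound. Consider the smallest value tried that is at least $\widehat D(C)$. Either it is at most $2\widehat D(C)$, or it is below $\Delta/\epsilon$. A successful run for this value has distortion at most $\epsilon\widehat D(C)$ in the first case, and zero in the second. This proves Theorem 3.

## 5 Lower Bounds

We now show that the violations above are nearly the least possible against the relaxation (3), whatever time is spent on designing the tree.

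**Theorem 4** *For every $\epsilon>0$ and every sufficiently large integer $C$, there is a finite source on which each tree of distortion at most $(1+\epsilon)\widehat D(C)$ has cost greater than $(1+10^{-4}/\epsilon)\,C$.*

The source is a sample of noisy random codewords. Section 5.1 bounds what one test can reveal when the codeword is replaced by a Gaussian vector. Section 5.2 transfers this bound to a fixed codebook, and Section 5.3 passes to a finite source. For a related use of information to limit adaptive linear measurements, see [ACD].

### 5.1 The Capacity of a Test

Suppose that $\mu$ has a log-concave density with respect to the standard Gaussian measure. We use three standard inequalities [BGL]. For Lipschitz $f$ and any probability measure $\nu$,

$$W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu),\qquad \mathrm{Var}_\mu f\le\mathbf E_\mu\|\nabla f\|^2,\qquad \mathbf E_\mu|f-\operatorname{med}f|\le\sqrt{\pi/2}\;\mathbf E_\mu\|\nabla f\|.\tag{9}$$

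Here $W_2$ is the quadratic transportation distance, KL is measured in nats, and med denotes a median. For a standard Gaussian vector $N$ and an event $A$, the first inequality implies

$$\|\mathbf E[N\mid A]\|^2\le2\ln(1/\Pr A).\tag{10}$$

Fix $a>0$. In the *Gaussian model*, $X=aU+N$ for independent standard Gaussian vectors $U$ and $N$. Let $\gamma$ be the law of $X$. In this section, cells are regarded as convex subsets of $\mathbb R^d$. Put

$$\kappa=\min\Bigl\{a^2,\ 1-\frac1{10(1+a)}\Bigr\}.$$

**Lemma 7** *If $K$ is convex, $\gamma(K)>0$, and $Z\in\{0,1\}$ is a function of $X$, then $I(U;Z\mid X\in K)\le\kappa$.*

*Proof:* Put $\widetilde X=X/\sqrt{1+a^2}$ and $\widetilde U=\sqrt{1+a^2}\,U$. Then $\widetilde U=a\widetilde X+N'$, where $N'$ is standard Gaussian and independent of $X$. Condition on $X\in K$. The law $\mu$ of $\widetilde X$ then satisfies (9).

Let $\mu_z$ be the law of $\widetilde X$ given $Z=z$. By convexity of divergence, the law of $\widetilde U$ given $Z=z$ diverges from the law of $\widetilde U$ by at most

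$$\tfrac12a^2\,W_2^2(\mu_z,\mu)\le a^2\ln(1/\Pr[Z=z]).$$

Averaging over $z$ gives $I(U;Z)\le a^2H(Z)\le a^2$.

For the second bound we combine overlap with isoperimetry, as in conductance estimates [LoS]. Let $\beta$ be the error probability of the best guess of $Z$ from $\widetilde U$. Let $f(x)$ be the probability that this guess is 1 when $\widetilde X=x$. Then $\beta=\mathbf E|Z-f(\widetilde X)|$, and $f$ is $(a/\sqrt{2\pi})$-Lipschitz.

Let $\tilde f$ be $3f-1$ clipped to $[0,1]$. We have $|Z-\tilde f|\le\frac32|Z-f|$. The gradient of $\tilde f$ vanishes almost everywhere outside $\{1/3<f<2/3\}$, and this set has probability at most $3\beta$. Let $p=\min_z\Pr[Z=z]$. The last inequality of (9) gives

$$p\le\mathbf E|Z-\operatorname{med}\tilde f|\le\tfrac32\beta+\tfrac92a\beta\le5(1+a)\beta.$$

If $p\ge1/4$, then $H(Z\mid U)\ge2\beta\ge1/(10(1+a))$. If $p<1/4$, then $H(Z)<0.9$. The second bound follows in both cases. □

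### 5.2 A Random Codebook

Let $C$ be a large integer, and put

$$k=2^C,\qquad d=C^2,\qquad h=\lceil C^{3/2}\rceil,\qquad \theta=2^{C-C^{0.9}}.$$

Given vectors $u_1,\dots,u_k\in\mathbb R^d$, the *codebook model* is $X^\circ=au_i+N$, with $i$ uniform. Asymptotic notation refers to $C\to\infty$.

**Lemma 8** *Fix $a>0$ and $B>0$. There are codebooks for which every tree of cost at most $BC+1$ on $X^\circ$ has distortion at least*

$$\bigl(1+a^2(1-\kappa B)-o(1)\bigr)\,d.$$

*Proof:* For a convex set $K$ with $\gamma(K)>0$, let $\varphi_K(u)=\Pr[au+N\in K]$. In the Gaussian model, the law $\nu_K$ of $U$ given $X\in K$ has density $\varphi_K/\gamma(K)$ with respect to the law of $U$. Let

$$J_K=\mathbf E_{\nu_K}\log\bigl(\varphi_K/\gamma(K)\bigr)\ge0.$$

*Choice of the codebook.* Draw the $u_i$ independently from the standard Gaussian distribution. We claim that two properties hold with probability $1-o(1)$.

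(a) Every inner product $\langle u_i,u_j\rangle$ is within $O(C^{3/2})$ of $d\cdot\mathbf 1\{i=j\}$.

(b) Every intersection $K$ of at most $h$ halfspaces with $\gamma(K)\ge4^{-h}$ satisfies

$$\frac1k\sum_i\min\{\varphi_K(u_i),\theta\gamma(K)\}\ge\mathbf E\min\{\varphi_K(U),\theta\gamma(K)\}-\frac{\gamma(K)}C.$$

Property (a) follows from Bernstein's inequality and a union bound.

Property (b) is a soft covering statement in the manner of [Wyn]. For fixed $K$, divide the summands by $\gamma(K)$. They are then independent and nonnegative, with second moment at most $\theta$. Their average falls $1/(2C)$ below its mean with probability at most $\exp(-k/(8C^2\theta))$, which is doubly exponentially small in $C^{0.9}$.

By rounding coefficients, we obtain a family of $\exp(O(C^5))$ halfspaces that approximates every halfspace to within $\gamma$-measure $2^{-C^3}$. Take a union bound over the intersections of at most $h$ of them. By (a), the density of $au_i+N$ with respect to $\gamma$ is at most

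$$(1+a^2)^{d/2}e^{\|u_i\|^2/2}=2^{O(C^2)}.$$

Rounding $K$ therefore changes each side of (b) by at most $2^{O(C^2)-C^3}=o(\gamma(K)/C)$. This proves the claim. Fix a codebook with both properties.

*Blind nodes.* Let $T$ be a tree of cost at most $BC+1$ on $X^\circ$. We may assume that it uses centroids. Call a node with cell $K$ *blind* if its depth is at most $h$, $\gamma(K)\ge4^{-h}$, and $J_K\le C-2C^{0.9}$.

For a blind node, put $F=\sqrt{\ln(1/\varphi_K)}$. Since

$$\nabla\ln\varphi_K(u)=a\,\mathbf E[N\mid au+N\in K],$$

inequality (10) shows that $F$ is $(a/\sqrt2)$-Lipschitz. The function $\varphi_K$ is log-concave by Prékopa's theorem, so (9) gives $\mathrm{Var}_{\nu_K}F\le a^2/2$. Also $\mathbf E_{\nu_K}F^2\le\ln(1/\gamma(K))\le2h$. By Cauchy–Schwarz, the mean absolute deviation of $F^2$ under $\nu_K$ is $O(\sqrt h)=O(C^{3/4})$.

Markov's inequality now gives $\nu_K\{\varphi_K>\theta\gamma(K)\}=O(C^{3/4}/C^{0.9})=o(1)$. Combining this with (b), we have, uniformly over blind nodes,

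$$\Pr[X^\circ\in K]\ge\frac1k\sum_i\min\{\varphi_K(u_i),\theta\gamma(K)\}\ge(1-o(1))\,\gamma(K).\tag{11}$$

*Many searches end at blind leaves.* Run $T$ in the Gaussian model, and stop at the first node that is a leaf or is not blind. Every tested node is blind. By (11), the expected number of tests is therefore at most $(1+o(1))BC$.

By the chain rule and Lemma 7, the expectation of $J_K$ at the stopping node is at most $(1+o(1))\kappa BC$. There are three ways to stop at a node that is not blind:

* $J_K>C-2C^{0.9}$, which has probability at most $\kappa B+o(1)$;
* the depth exceeds $h$, which has probability $O(C/h)=o(1)$;
* the depth is at most $h$ and $\gamma(K)<4^{-h}$, which has probability at most $2^{h+1}4^{-h}$.

Thus the blind leaves have total $\gamma$-measure at least $1-\kappa B-o(1)$.

*The error at blind leaves.* By (a), the Gram matrix of any $C$ codewords has norm $O(C^{5/2})$. For any unit vector $v$, all but $C$ codewords therefore satisfy $\langle u_i,v\rangle^2=O(C^{3/2})=o(d)$. Hence any reproduction vector has squared distance at least $(1-o(1))a^2d$ from all but $C$ of the vectors $au_i$.

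The exceptional indices contribute at most $C\theta\gamma(K)/k=o(\gamma(K))$ to the middle expression in (11). Summing over blind leaves gives

$$\mathbf E\|au_i-T(X^\circ)\|^2\ge a^2(1-\kappa B-o(1))\,d.$$

Finally,

$$\mathcal D(T)=d+\mathbf E\|au_i-T(X^\circ)\|^2-2\,\mathbf E\langle N,T(X^\circ)\rangle.$$

The entropy of the leaf is at most $BC+1$, so (10) gives $\mathbf E\|\mathbf E[N\mid\text{leaf}]\|^2=O(C)$. Since $T$ uses centroids, $\mathbf E\|T(X^\circ)\|^2=O(d)$. The last term is therefore $O(\sqrt{Cd})=o(d)$. □

### 5.3 Passing to a Finite Source

We now prove Theorem 4. Let $B=1+10^{-4}/\epsilon$.

If $\epsilon\le1/8$, take $a^2=2\epsilon$. Then $\kappa B<1/2$. If $\epsilon>1/8$, take $a=40(1+\epsilon)$. Then

$$1-\kappa B\ge\frac1{410(1+\epsilon)}-\frac{10^{-4}}\epsilon>\frac1{1000(1+\epsilon)}.$$

In both cases $a^2(1-\kappa B)>\epsilon$. For large $C$, Lemma 8 thus gives a codebook for which every tree of cost at most $BC+1$ has distortion greater than $(1+\epsilon)d+4$. Fix $C$ and this codebook.

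Let $X_n$ be uniform on the first $n$ points of an infinite independent sample from $X^\circ$. Reproducing each point by the vector $au_i$ that generated it shows that $X_n$ has $\widehat D(C)\le d+o(1)$ almost surely as $n\to\infty$. Suppose that, for infinitely many $n$, some tree for $X_n$ has cost at most $BC$ and distortion at most $(1+\epsilon)\widehat D(C)$.

Choose $M$ such that $\mathbf E\bigl[\|X^\circ\|^2\mathbf 1\{\|X^\circ\|>M\}\bigr]<1$. Truncate each tree at depth $\lceil M^2BC\rceil$, and place the zero vector at the new leaves. These leaves have empirical probability at most $M^{-2}$. Also replace every reproduction vector of norm above $2M$ by zero, which does not harm points of norm at most $M$. For large $n$, these changes add at most 2 to the distortion.

The modified trees have bounded depth and bounded reproduction vectors. Their costs and distortions are sums of boundedly many integrals of quadratic polynomials, with bounded coefficients, over sets from one Vapnik–Chervonenkis class. Almost surely these integrals converge uniformly to their values under $X^\circ$ [Pol].

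For large $n$ we thus obtain a tree of cost at most $BC+1$ and distortion at most $(1+\epsilon)d+4$ on $X^\circ$, a contradiction. Hence $X_n$ has the required property for all large $n$, and Theorem 4 follows.

## 6 Conclusions

For squared error on finite sources, a tree of hyperplane tests can come within a factor $1+\epsilon$ of the distortion-rate function using $O(1/\epsilon)$ tests per bit of rate, plus a constant, for any $0<\epsilon\le1$. Such a tree can be found in randomized polynomial time, and the order $1/\epsilon$ is necessary. This gives an $\epsilon$-approximation for the design of tree-structured quantizers, with a violation independent of the dimension and with no initial tree supplied.

Several questions remain. For large $\epsilon$, Theorems 3 and 4 differ by a factor $\log^4\epsilon$ in the excess cost. Theorem 4 bounds the gap of the relaxation (3) and is not a computational hardness result, so a smaller violation may be possible against the best tree itself. Finally, our guarantees concern the average path length on the given source, and they bound the number of leaves only by $n$. It would be useful to control the storage and the worst-case depth as well, and to treat other distortion measures.
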